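# Sharp conditions for differentiability with respect to time-delays in nonlinear multistage systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how rough the initial function of a nonlinear multistage system may be if the state is to remain differentiable with respect to the time-delays. The switching times are fixed, and the dynamics are $C^1$ with linear growth. Let $\kappa$ be a concave modulus of continuity of the Jacobians with respect to the delayed states. Suppose that any $k$ non-overlapping increments of the continuous initial function have total size $O(d_1+\dots+d_k)$, where $d_k\downarrow0$. We prove that the state is continuously differentiable in the delays and system parameters if $\sum_k d_k\kappa(d_k)<\infty$. With two or more delays, this fails for some system and initial function of the same class whenever the series diverges. For $C^2$ dynamics, any Hölder exponent above $1/2$ suffices, while exponent $1/2$ can make the state nowhere differentiable in the delays. If the delayed states enter additively, continuity alone suffices. For $C^\infty$ dynamics and a Brownian initial function, the state is almost surely continuously differentiable wherever the delays are pairwise distinct.

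**Keywords** Multistage system · Time-delay system · Sensitivity analysis · Stieltjes integral · Modulus of variation

## 1 Introduction

A *delayed multistage system* is governed by different delay-differential equations on consecutive time intervals. Its *initial function* describes the state before the process starts. When the delays are unknown, they are commonly estimated by gradient methods, and these require the derivatives of the state with respect to the delays.

Liu, Loxton and Teo [1] obtained these derivatives for multistage systems with $C^1$ dynamics and a $C^2$ initial function, extending the single-stage results in [2,3]. Their auxiliary system contains the time derivative of the initial function. In applications, however, this function may come from measurements of a signal that has no derivative.

Weaker hypotheses are known for single-stage equations. Hale and Ladeira [4] treated Lipschitz initial functions; see also [5] for an elementary approach to the problem. Hartung [6] allowed time-dependent delays, again with Lipschitz initial functions. Nishiguchi [7] reached the Sobolev spaces $W^{1,p}$, $p\ge1$, for autonomous equations with one delay. Kunisch and Tröltzsch [8] use $H^1$ initial functions for first derivatives and $H^2$ initial functions for second derivatives. To our knowledge, the class $W^{1,1}$ in [7] is the largest class of continuous initial functions treated so far, and the point at which differentiability is lost has not been identified.

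In this paper, we locate that point. Theorem 1 proves continuous differentiability under a series condition that couples the roughness of the initial function with the smoothness of the dynamics. It contains Theorems 1 and 2 of [1], covers every continuous initial function of bounded variation, and admits nowhere differentiable initial functions when the Jacobians are Hölder continuous. Theorem 3 and Corollary 2 show that, with at least two delays, the condition is necessary for the class of data that it describes. The obstruction is the interaction between different delayed states: if they enter additively, every continuous initial function is admissible (Theorem 2). Finally, Theorem 4 treats Brownian initial functions, for smooth dynamics and distinct delays. We work in the uniform norm and, unlike [7], do not differentiate with respect to the initial function.

Our tools come from the theory of Stieltjes integration. We measure roughness by Chanturia's modulus of variation [9]. Lemma 2 is a variant of Young's inequality [10], proved by approximation at geometrically decreasing amplitudes as in Łochowski [11]. The counterexamples combine the familiar construction of small loops with infinite total area and a gliding-hump argument. Integrals of a path against its own translates also occur in delay equations driven by rough signals [12], where the delays are held fixed.

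## 2 Problem formulation

Let $0=t_0<\dots<t_N=T$ be fixed. As in [1], we seek a continuous function $x:[-b,T]\to\mathbb R^n$ satisfying
$$
\begin{cases}\dot x(t)=f^i(t,x(t),x(t-\alpha_1),\dots,x(t-\alpha_m),\zeta),&t\in(t_{i-1},t_i),\quad i=1,\dots,N,\\ x(t)=\phi(t),&t\in[-b,0].\end{cases}\tag{1}
$$
The delay vector $\alpha$ ranges over $\mathcal D=\prod_{j=1}^m[a_j,b_j]$, where $0\le a_j<b_j$ and $b=\max_jb_j$. The parameter vector $\zeta$ ranges over a compact box $\mathcal Z$ with nonempty interior. The following conditions are always in force.

**Assumption 1.** *Each $f^i$ is continuously differentiable, and $\phi$ is continuous.*

**Assumption 2.** *There is a constant $L_1$ such that $|f^i(t,x,\tilde x,\zeta)|\le L_1(1+|x|+|\tilde x|)$ for $t\in[t_{i-1},t_i]$, $\zeta\in\mathcal Z$ and all $x\in\mathbb R^n$, $\tilde x\in\mathbb R^{nm}$.*

We write $\|\cdot\|$ for the uniform norm. By the contraction principle and Gronwall's inequality, (1) has a unique solution $x(\cdot|\alpha,\zeta)$. It satisfies $\|x\|\le L_2$, and $|\dot x|\le L_3$ on $[0,T]$ away from the switching times. These constants are independent of $(\alpha,\zeta)$ and depend on $\phi$ only through an upper bound for $\|\phi\|$. Let $M$ bound the first derivatives of all $f^i$ when $t\in[0,T]$, $\zeta\in\mathcal Z$ and every state argument has norm at most $L_2$.

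Given a $C^1$ function $\Phi$ and sample times $\tau_l\in(0,T]$, the optimization problem is the following.

**Problem (P).** *Minimize $J(\alpha,\zeta)=\Phi(x(\tau_1|\alpha,\zeta),\dots,x(\tau_{n_c}|\alpha,\zeta))$ over $\mathcal D\times\mathcal Z$.*

We say that *the state is $C^1$* on a set if $(\alpha,\zeta)\mapsto x(\cdot|\alpha,\zeta)\in C[0,T]$ is continuously differentiable there. At boundary points, only admissible increments are used.

Let $\partial_0$ and $\partial_j$ denote differentiation with respect to the current state and the $j$th delayed state. Put $\alpha_0=0$, and write $f=f^i$ during stage $i$.

**Definition 1** A *modulus* is a continuous, concave, nondecreasing function $\kappa$ on $[0,\infty)$ that vanishes only at $0$. The system *has modulus $\kappa$* if, on each compact set,
$$|\partial_jf^i(z)-\partial_jf^i(z')|\le C\kappa(|z-z'|),\qquad i=1,\dots,N,\quad j=1,\dots,m.$$

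Every $C^1$ system has a modulus: take a suitably weighted sum of concave majorants of the moduli of continuity on balls. A $C^2$ system has modulus $\kappa(r)=r$.

For a function $w$ on an interval, its *modulus of variation* is
$$\nu_k(w)=\sup\Big\{\sum_{l=1}^k|w(v_l)-w(u_l)|:\ u_1\le v_1\le u_2\le\dots\le u_k\le v_k\Big\}.$$

**Definition 2** A *profile* is a positive nonincreasing sequence $d=(d_k)$ tending to $0$. Put $D_0=0$, $D_k=d_1+\dots+d_k$ and $\bar d_k=D_k/k$. The function $\phi$ *has profile $d$* if $\nu_k(\phi)\le CD_k$ for some $C$ and all $k$.

Clearly $\nu_k$ is a seminorm, bounded by $2k\|w\|$ and by the total variation $\operatorname{Var}w$. If $|F(z)-F(z')|\le\kappa(|z-z'|)$, then Jensen's inequality gives
$$\nu_k(F\circ w)\le k\,\kappa(\nu_k(w)/k).\tag{2}$$

Moreover, *piecewise linear interpolation does not increase $\nu_k$*. To see this, fix the mesh cell containing each of the $2k$ end points. The sum of increments of the interpolant is then a convex function on a product of simplices. Its maximum is attained at a vertex, where all end points are mesh points.

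## 3 Solving Problem (P)

### 3.1 Preliminary estimates

**Lemma 1** *For every modulus $\kappa$ and profile $d$, we have $\sum_kd_k\kappa(\bar d_k)\le3\sum_kd_k\kappa(d_k)$.*

*Proof* Define a positive measure $\mu$ on $(0,d_1]$ by $\mu((r,d_1])=\kappa'(r+)$ for $0<r<d_1$. Then $\kappa(r)=\int\min(r,a)\,d\mu(a)$ on $[0,d_1]$. By Tonelli's theorem and scaling, it suffices to treat $\kappa(r)=\min(r,1)$.

Let $c_k=d_k$ if $d_k\le1$, and $c_k=0$ otherwise. Put $P=\sum_{d_k>1}d_k$ and $Q=\sum_kc_k^2$, so that $\sum_kd_k\kappa(d_k)=P+Q$. We have $\bar d_k\le P/k+\bar c_k$, where $\bar c_k=(c_1+\dots+c_k)/k$. Also, $\sum_k\min(P/k,1)^2\le2P$, and Hardy's inequality gives $\sum_k\bar c_k^2\le4Q$. Hence, by the Cauchy–Schwarz inequality,
$$\sum_kd_k\kappa(\bar d_k)\le P+\sum_kc_k\min(P/k,1)+\sum_kc_k\bar c_k\le P+\sqrt{2PQ}+2Q\le3(P+Q).\qquad\square$$

**Lemma 2** *Let $c$ and $d$ be profiles with $\sum_kc_kd_k<\infty$. Let $\mathcal A$ be the set of pairs $(g,w)$ of continuous matrix- and vector-valued functions on $[u,v]$ such that $\nu_k(g)\le kc_k$ and $\nu_k(w)\le D_k$ for all $k$. For $(g,w)\in\mathcal A$, the Riemann–Stieltjes integral $I(t)=\int_u^tg\,dw$ exists and is continuous in $t$. If $\eta>0$ and $\|g\|\le\eta$, then*
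$$\|I\|\le3\eta d_1+12\sum_kd_k\min(\eta,c_k).\tag{3}$$
*The map $(g,w)\mapsto I$ is continuous on $\mathcal A$ for the uniform norms.*

*Proof* Put $\delta_l=2^{-l}\eta$ and $S_l=\#\{k:c_k\ge\delta_l\}$. Let $g_0=0$. For $l\ge1$, let $g_l$ be the step function that starts at $g(u)$ and is reset to the current value of $g$ whenever $|g-g_l|$ reaches $\delta_l$. Then $\|g-g_l\|\le\delta_l$. If at least $k$ resets occur, then $k\delta_l\le\nu_k(g)\le kc_k$. So there are at most $S_l$ resets.

Thus $g=\sum_{l\ge1}\sigma_l$, where $\sigma_l=g_l-g_{l-1}$ satisfies $\|\sigma_l\|\le3\delta_l$ and has at most $2S_l+1$ intervals of constancy. In a Riemann–Stieltjes sum for $\int_u^t\sigma_l\,dw$, group the terms whose tags lie in the same interval of constancy. This bounds the sum by
$$3\delta_l\,\nu_{2S_l+1}(w)\le3\delta_l(d_1+2D_{S_l}).\tag{4}$$
These bounds are summable, because
$$\sum_{l\ge1}\delta_lD_{S_l}=\sum_kd_k\sum_{l\ge1,\ \delta_l\le c_k}\delta_l\le2\sum_kd_k\min(\eta,c_k).$$
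Each $\sigma_l$ is integrable against the continuous function $w$, and its indefinite integral is continuous. Dominated convergence in $l$ now gives the existence and continuity of $I$, together with (3).

Finally, let $(g^r,w^r)\to(g,w)$ uniformly within $\mathcal A$. Applying (3) with $2c$ in place of $c$ shows that $\int(g^r-g)\,dw^r\to0$ uniformly. Also, $\int g\,d(w^r-w)$ is bounded by $\sum_l3\delta_l\nu_{2S_l+1}(w^r-w)$. Each term tends to zero and is at most twice the right-hand side of (4). $\square$

Next, we reduce differentiability of the state to differentiability of an integral along a fixed trajectory. For a continuous function $w$ on $[-b,T]$ and $\beta\in\mathcal D$, define
$$z(s;w,\beta,\zeta)=(s,w(s),w(s-\beta_1),\dots,w(s-\beta_m),\zeta),\qquad G(t;w,\beta,\zeta)=\int_0^tf(z(s;w,\beta,\zeta))\,ds.$$
For $x=x(\cdot|\alpha,\zeta)$, let $A_j(s)$ and $B(s)$ be the values of $\partial_jf$ and $\partial f/\partial\zeta$ at $z(s;x,\alpha,\zeta)$.

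We use the following form of Gronwall's inequality. If $u$ is continuous, vanishes on $[-b,0]$, and $|P_j|\le M$, then
$$u(t)=R(t)+\int_0^t\sum_{j=0}^mP_j(s)u(s-\alpha_j)\,ds\quad\Longrightarrow\quad\|u\|\le e^{(m+1)MT}\|R\|.\tag{5}$$
Successive approximation shows that this equation is solvable for every continuous $R$ with $R(0)=0$. Gronwall's inequality also shows that the solutions for two initial functions $\phi,\phi'$ and the same $(\alpha,\zeta)$ satisfy
$$\|x-x'\|_{C[0,T]}\le C\big(|\phi(0)-\phi'(0)|+\|\phi-\phi'\|_{L^1}\big),\tag{6}$$
where $C$ depends on $\phi,\phi'$ only through an upper bound for their uniform norms.

**Lemma 3** *(a) The map $(\alpha,\zeta)\mapsto x(\cdot|\alpha,\zeta)\in C[0,T]$ is continuous.*

*(b) Let $U$ be relatively open in $\mathcal D$. Suppose that, for each $(\alpha,\zeta)\in U\times\mathcal Z$, the map $\beta\mapsto G(\cdot;x(\cdot|\alpha,\zeta),\beta,\zeta)\in C[0,T]$ is differentiable at $\beta=\alpha$. Suppose also that its partial derivatives $H_p\in C[0,T]$ at that point depend continuously on $(\alpha,\zeta)$. Then the state is $C^1$ on $U\times\mathcal Z$. The derivatives $\Lambda_p=\partial x/\partial\alpha_p$ and $\Gamma=\partial x/\partial\zeta$ are the unique continuous solutions, vanishing on $[-b,0]$, of*
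$$\Lambda_p(t)=H_p(t)+\int_0^t\sum_{j=0}^mA_j(s)\Lambda_p(s-\alpha_j)\,ds,\tag{7}$$
$$\Gamma(t)=\int_0^t\Big\{B(s)+\sum_{j=0}^mA_j(s)\Gamma(s-\alpha_j)\Big\}ds.\tag{8}$$

*Proof* Let primes refer to a second pair $(\alpha',\zeta')$. Put $\Delta=|\alpha'-\alpha|+|\zeta'-\zeta|$ and $u=x'-x$. Then
$$u(t)=\rho(t)+\int_0^t\Big\{\sum_jP_j(s)u(s-\alpha'_j)+Q(s)(\zeta'-\zeta)\Big\}ds,\qquad \rho=G(\cdot;x,\alpha',\zeta)-G(\cdot;x,\alpha,\zeta).$$
Here $P_j$ and $Q$ are the averages of $\partial_jf$ and $\partial f/\partial\zeta$ over the segment from $z(s;x,\alpha',\zeta)$ to $z(s;x',\alpha',\zeta')$. By uniform continuity, $\|\rho\|\to0$ as $\Delta\to0$, so (5) proves (a). It follows that $P_j\to A_j$ and $Q\to B$ uniformly.

For (b), put $\lambda=\sum_p\Lambda_p(\alpha'_p-\alpha_p)+\Gamma(\zeta'-\zeta)$, with $\Lambda_p$ and $\Gamma$ defined by (7) and (8). Then $u-\lambda$ satisfies the equation in (5), with delays $\alpha'$ and
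$$R(t)=\rho(t)-\sum_pH_p(t)(\alpha'_p-\alpha_p)+\int_0^t\Big\{(Q-B)(\zeta'-\zeta)+\sum_j\big[P_j\lambda(s-\alpha'_j)-A_j\lambda(s-\alpha_j)\big]\Big\}ds.$$
The hypothesis and the uniform continuity of $\Lambda_p$ and $\Gamma$ give $\|R\|=o(\Delta)$. Hence $\|u-\lambda\|=o(\Delta)$, which proves differentiability.

Subtracting two copies of (7) and applying (5), we obtain
$$\|\Lambda'_p-\Lambda_p\|\le C\Big(\|H'_p-H_p\|+\sum_j\|A'_j\Lambda_p(\cdot-\alpha'_j)-A_j\Lambda_p(\cdot-\alpha_j)\|\Big).\tag{9}$$
The right-hand side tends to zero with $\Delta$. The same argument applies to $\Gamma$. $\square$

### 3.2 Gradient computation: Sufficient conditions

We can now prove the main result.

**Theorem 1** *Suppose that the system has modulus $\kappa$, that $\phi$ has profile $d$, and that*
$$\sum_{k=1}^\infty d_k\,\kappa(d_k)<\infty.\tag{10}$$
*Then the state is $C^1$ on $\mathcal D\times\mathcal Z$. Its derivatives are given by (7) and (8), with*
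$$H_p(t)=-\int_0^tA_p(s)\,d_sx(s-\alpha_p),\tag{11}$$
*where the integral is taken stage by stage in the Riemann–Stieltjes sense.*

*Proof* Every solution satisfies $\nu_k(x)\le\nu_k(\phi)+L_3T\le L_4D_k$ for a constant $L_4$. Thus all solutions belong to
$$\mathcal W=\{w\in C[-b,T]:\ \|w\|\le L_2,\ \nu_k(w)\le L_4D_k\text{ for all }k\}.$$
For $w\in\mathcal W$, the path $z=z(\cdot;w,\beta,\zeta)$ satisfies $\nu_k(z)\le T+(m+1)L_4D_k\le L_5D_k$, with $L_5\ge1$. By (2) and the concavity of $\kappa$,
$$\nu_k(\partial_pf^i\circ z)\le kc_k,\qquad c_k=CL_5\kappa(\bar d_k).$$
The sequence $c$ is a profile, and $\sum_kc_kd_k<\infty$ by Lemma 1. We may therefore apply Lemma 2 on each stage, with $L_4d$ in place of $d$. It shows that
$$\mathcal H_p(t;w,\beta,\zeta)=-\int_0^t\partial_pf(z(s;w,\beta,\zeta))\,d_sw(s-\beta_p)$$
defines a bounded continuous map from $\mathcal W\times\mathcal D\times\mathcal Z$ into $C[0,T]$, where $\mathcal W$ carries the uniform norm.

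We claim that, for $w\in\mathcal W$ and $\beta,\beta'\in\mathcal D$,
$$G(t;w,\beta',\zeta)-G(t;w,\beta,\zeta)=\sum_{p=1}^m(\beta'_p-\beta_p)\int_0^1\mathcal H_p(t;w,\beta+\theta(\beta'-\beta),\zeta)\,d\theta.\tag{12}$$
For piecewise linear $w$, this follows from the chain rule in $\theta$ and Fubini's theorem. For general $w$, the piecewise linear interpolants remain in $\mathcal W$ and converge uniformly to $w$. Since $\mathcal H_p$ is bounded and continuous, (12) passes to the limit.

Consequently, $G$ is differentiable in $\beta$, with partial derivatives $\mathcal H_p$. By Lemma 3(a), $H_p=\mathcal H_p(\cdot;x(\cdot|\alpha,\zeta),\alpha,\zeta)$ is continuous in $(\alpha,\zeta)$. Lemma 3(b) completes the proof. $\square$

**Corollary 1** *The conclusions of Theorem 1 hold in each of the following cases:*

*(i) $\phi$ has bounded variation;*

*(ii) the Jacobians $\partial_jf^i$, $j\ge1$, are locally Hölder continuous with exponent $\theta\in(0,1]$, and $\phi$ has finite $q$-variation for some $1\le q<1+\theta$. In particular, it suffices that $\phi$ be Hölder continuous with exponent greater than $1/(1+\theta)$.*

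*Proof* In case (i), take $d_k=2^{-k}$ and any modulus of the system. In case (ii), Hölder's inequality gives $\nu_k(\phi)\le Ck^{1-1/q}$. Take $d_k=k^{-1/q}$ and $\kappa(r)=r^\theta$. $\square$

If $\phi$ is absolutely continuous, then $d_sx(s-\alpha_p)=\dot x(s-\alpha_p)\,ds$. Differentiating (7) and (8) in $t$ then recovers the auxiliary systems of [1].

We call the system *separated* if, for $\zeta\in\mathcal Z$,
$$f^i(t,x,y_1,\dots,y_m,\zeta)=\sum_{j=1}^mg^{ij}(t,x,y_j,\zeta)$$
with $C^1$ functions $g^{ij}$. This includes all systems in which each stage involves a single delay. For separated systems, an elementary integration by parts removes every condition on the profile.

**Theorem 2** *If the system is separated, then the state is $C^1$ on $\mathcal D\times\mathcal Z$ for every continuous $\phi$. Equations (7) and (8) hold with*
$$H_p(t)=\sum_{i=1}^N\Big\{-\big[g^{ip}\big]_{s=t\wedge t_{i-1}}^{s=t\wedge t_i}+\int_{t\wedge t_{i-1}}^{t\wedge t_i}\Big(\frac{\partial g^{ip}}{\partial t}+\frac{\partial g^{ip}}{\partial x}\dot x(s)\Big)ds\Big\},\tag{13}$$
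*where $g^{ip}$ and its derivatives are evaluated at $(s,x(s),x(s-\alpha_p),\zeta)$, and $\wedge$ denotes the minimum.*

*Proof* The solution $x$ is $C^1$ on each closed stage. For piecewise linear $w$, evaluate $g^{ip}$ at $(s,x(s),w(s-\beta_p),\zeta)$. Almost everywhere on stage $i$,
$$\frac{\partial}{\partial\beta_p}g^{ip}=-\frac{d}{ds}g^{ip}+\frac{\partial g^{ip}}{\partial t}+\frac{\partial g^{ip}}{\partial x}\dot x(s).$$
Integrating in $s$ and summing over $i$ gives the right-hand side of (13), with $w(s-\beta_p)$ as the delayed argument. This expression is continuous in $(w,\beta_p)$ for the uniform norm. Integrating in $\beta_p$ and letting $w\to x$ uniformly therefore shows that $G(\cdot;x,\beta,\zeta)$ is $C^1$ in $\beta$, with derivatives (13) at $\beta=\alpha$.

By Lemma 3(a) and (1), both $x$ and the restriction of $\dot x$ to each stage depend continuously on $(\alpha,\zeta)$ in the uniform norm. Hence Lemma 3(b) applies. $\square$

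### 3.3 Necessity of the series condition

Let $m\ge2$, and let $\alpha^*$ be an interior point of $\mathcal D$ with distinct components. Choose $t_*\in(0,t_1]$ so small that the intervals $I_j=[-\alpha^*_j,t_*-\alpha^*_j]$ are pairwise disjoint subsets of $[-b,0)$. Fix $x^*,y_1^*,\dots,y_m^*\in\mathbb R^n$, $\zeta^*\in\mathcal Z$ and unit vectors $\xi_1,\xi_2\in\mathbb R^n$. Define
$$F(r_1,r_2)=f^1(0,x^*,y_1^*+r_1\xi_1,y_2^*+r_2\xi_2,y_3^*,\dots,y_m^*,\zeta^*),$$
$$\Omega(r)=F(r,r)-F(r,0)-F(0,r)+F(0,0).$$
Let $e^1$ denote the first coordinate vector.

**Theorem 3** *Let $d$ be a profile for which the partial sums of $\sum_k\Omega(d_k)$ are unbounded. Then there is a continuous initial function with profile $d$ such that*
$$\limsup_{h\downarrow0}\frac{|x(t|\alpha^*+he^1,\zeta^*)-x(t|\alpha^*,\zeta^*)|}{h}=\infty\qquad\text{for every }t\in(0,t_*].\tag{14}$$

*Proof* Let $\phi^0$ be piecewise linear, with $\phi^0(0)=x^*$ and $\phi^0=y_j^*$ on $I_j$. Put $k_0=0$ and $\ell_0=t_*$. At step $r\ge1$ we shall choose $k_r>k_{r-1}$ and $0<\ell_r<\ell_{r-1}/2$.

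Given these numbers, let $(p_1,p_2)$ be a piecewise linear planar path that vanishes outside $[\ell_r,2\ell_r]$. On that interval, it travels once counterclockwise around each square $[0,d_k]^2$, $k_{r-1}<k\le k_r$, starting each circuit at the origin. Set
$$\phi^r(s)=\phi^{r-1}(s)+p_1(s+\alpha_1^*)\xi_1+p_2(s+\alpha_2^*)\xi_2 .$$
Since $\|\phi^r\|\le\|\phi^0\|+d_1$, the constants $L_2,L_3,M$ and the constant in (6) are independent of all choices. Corollary 1(i) applies to the solution $x^r$ with initial function $\phi^r$.

At $(\alpha^*,\zeta^*)$ and for $t\le t_*$, the delayed terms in (7) vanish. Therefore
$$\Lambda_1(t)=Y(t)\int_0^tY(s)^{-1}dH_1(s),\qquad \dot Y=A_0Y,\quad Y(0)=I,$$
where $|Y^{\pm1}|\le E:=e^{Mt_*}$. For $t\ge2\ell_r$, the integral over $[2\ell_r,t]$ has norm at most $C_r=EM\operatorname{Var}\phi^{r-1}$.

Now fix $k_r$ and let $\ell_r\to0$. On $[0,2\ell_r]$, we have $(s,x^r(s),Y(s))\to(0,x^*,I)$ uniformly, while the variation of $p_1$ stays fixed. Thus the integral over $[0,2\ell_r]$ tends to
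$$-\sum_{k_{r-1}<k\le k_r}\oint_{\partial[0,d_k]^2}\frac{\partial F}{\partial r_1}\,dr_1=\sum_{k_{r-1}<k\le k_r}\Omega(d_k).$$
Choose $k_r$ so that this sum has norm greater than $C_r+E(r+1)$. For all sufficiently small $\ell_r$, we then have $|\Lambda_1(t)|>r+1$ on $[2\ell_r,t_*]$. Once $\ell_r$ is fixed, differentiability in $C[0,T]$ provides an admissible $h_r\in(0,1/r)$ with
$$|x^r(t|\alpha^*+h_re^1,\zeta^*)-x^r(t|\alpha^*,\zeta^*)|\ge(r+1)h_r,\qquad t\in[2\ell_r,t_*].\tag{15}$$

Because $d_k\to0$, the functions $\phi^r$ converge uniformly to a continuous function $\phi$. It satisfies $\phi(0)=\phi^r(0)$ and $\|\phi-\phi^r\|_{L^1}\le4d_1\ell_{r+1}$. At step $r+1$, we also require $\ell_{r+1}$ to be so small that (6) gives $\|x-x^r\|_{C[0,T]}\le h_r/2$ for all $\alpha$. By (15), the difference quotient of $x$ with step $h_r$ then has norm at least $r$ on $[2\ell_r,t_*]$. This proves (14).

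It remains to check the profile. On each of $I_1$ and $I_2$, the function $\phi-\phi^0$ is a sum of bumps with disjoint interiors of support, the $l$th having height $d_l$ and variation $2d_l$. The first $k$ bumps contribute at most $2D_k$ to $\nu_k$. Each increment of the sum of the others is at most $d_k$, so they contribute at most $kd_k\le D_k$. Hence $\nu_k(\phi)\le\operatorname{Var}\phi^0+6D_k\le CD_k$. $\square$

**Corollary 2** *Let $m\ge2$, and let $d$ be a profile.*

*(a) Let $\kappa$ be a modulus. The state is $C^1$ on $\mathcal D\times\mathcal Z$ for every system with modulus $\kappa$ and every initial function with profile $d$ if and only if (10) holds. If (10) fails, the data can be chosen so that (14) holds for all $t\in(0,T]$.*

*(b) Let $N=1$, and let $f^1$ be autonomous, $C^2$ and not separated. For this system, the state is $C^1$ on $\mathcal D\times\mathcal Z$ for every initial function with profile $d$ if and only if $\sum_kd_k^2<\infty$.*

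*Proof* In both cases, sufficiency is Theorem 1.

For necessity in (a), let $\Psi(r)=\int_0^{|r|}\kappa(\min(u,d_1))\,du$. Take a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[t_*,\infty)$. Define
$$f^1=\chi(t)\,\Psi\big(e^1\cdot(y_1-y_2)\big)\,e^1,\qquad f^i=0\quad(i>1).$$
The derivative $\Psi'$ is bounded, and $|\Psi'(r)-\Psi'(r')|\le2\kappa(|r-r'|)$. So this system satisfies Assumption 2 and has modulus $\kappa$. With $y_j^*=0$ and $\xi_1=\xi_2=e^1$, we get $\Omega(d_k)=-2\Psi(d_k)e^1$. Concavity gives $2\Psi(d_k)\ge d_k\kappa(d_k)$, so Theorem 3 applies. The state is constant on $[t_*,T]$, which extends (14) to $(0,T]$.

For (b), some mixed derivative $\partial_j\partial_lf^1$, with $1\le j<l\le m$, is nonzero at a point with $\zeta\in\mathcal Z$; otherwise the system would be separated. Relabel the delays so that $(j,l)=(1,2)$. For suitable $\xi_1,\xi_2$, we then have $\Omega(r)=r^2(v+o(1))$ with $v\ne0$. If $\sum_kd_k^2=\infty$, Theorem 3 applies. $\square$

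Thus each autonomous single-stage $C^2$ system is of one of two types. Either all continuous initial functions are admissible, or the admissible profiles are exactly the square-summable ones.

### 3.4 A computational procedure

Under the hypotheses of Theorem 1, the gradient of $J$ can be approximated without evaluating any Stieltjes integral.

**Step 1.** Replace $\phi$ by its piecewise linear interpolant $\phi^h$ on a mesh of width $h$.

**Step 2.** Solve (1), together with the differential forms of (7) and (8), to obtain $x^h$, $\Lambda_p^h$ and $\Gamma^h$.

**Step 3.** Form $\sum_l(\partial\Phi/\partial x(\tau_l))\Lambda^h_p(\tau_l)$ and $\sum_l(\partial\Phi/\partial x(\tau_l))\Gamma^h(\tau_l)$.

**Proposition 1** *Under the hypotheses of Theorem 1, $\Lambda^h_p\to\Lambda_p$ and $\Gamma^h\to\Gamma$ uniformly on $[0,T]\times\mathcal D\times\mathcal Z$ as $h\to0$. If the $f^i$ are $C^2$ and $\phi$ is Hölder continuous with exponent $\gamma\in(1/2,1)$, then both errors are $O(h^{2\gamma-1})$.*

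*Proof* Interpolation increases neither $\|\phi\|$ nor $\nu_k(\phi)$, so all $x^h$ belong to $\mathcal W$. Let $h\to0$ and $(\alpha^h,\zeta^h)\to(\alpha,\zeta)$. By (6) and Lemma 3(a), the corresponding states converge uniformly. Hence so do $A_j$, $B$ and, by the continuity of $\mathcal H_p$, the functions $H_p$. Estimate (9) and its analogue for $\Gamma$ remain valid when the initial functions differ, so the derivatives converge. Compactness of $\mathcal D\times\mathcal Z$ gives uniformity.

In the Hölder case, $x^h-x$, $A_j^h-A_j$ and $B^h-B$ are $O(h^\gamma)$. Write
$$H_p-H_p^h=\int(A_p^h-A_p)\,dx^h(\cdot-\alpha_p)+\int A_p\,d(x^h-x)(\cdot-\alpha_p),$$
and integrate the last term by parts on each stage. All functions involved satisfy $\nu_k\le Ck^{1-\gamma}$, and both integrands are now $O(h^\gamma)$. Applying (3) componentwise gives
$$\|H_p-H_p^h\|\le Ch^\gamma+C\sum_kk^{-\gamma}\min(h^\gamma,k^{-\gamma})=O(h^{2\gamma-1}).$$
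Estimate (9) and its analogue finish the proof. $\square$

## 4 Examples

### 4.1 Lacunary initial functions

Take $T=1$, $\mathcal D=[1,2]^2$ and $\rho\ge0$, and consider
$$\dot x(t)=x(t-\alpha_1)x(t-\alpha_2),\qquad\phi(s)=\sum_{k\ge1}2^{-k/2}k^{-\rho}\cos(2^{k+1}\pi s).$$
Only values of $\phi$ enter the right-hand side. We may therefore cut it off outside the range of $\phi$ to meet Assumption 2. By orthogonality,
$$x(1|\alpha)=\phi(0)+\frac12\sum_{k\ge1}2^{-k}k^{-2\rho}\cos\big(2^{k+1}\pi(\alpha_1-\alpha_2)\big).$$
The modulus of continuity of $\phi$ is $O(r^{1/2}(\log(4/r))^{-\rho})$ for $0<r\le2$. This bound is comparable to a concave function, so $\phi$ has profile $d_k=k^{-1/2}(\log2k)^{-\rho}$.

If $\rho>1/2$, Theorem 1 shows that the state is $C^1$. If $\rho\le1/2$, then $x(1|\cdot)$ is not even Lipschitz. Indeed, Sidon's theorem [13, Ch. VI] says that a bounded function with a lacunary Fourier series has summable coefficients, whereas the derivative would have coefficients proportional to $k^{-2\rho}$.

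For $\rho=0$, the initial function is Hölder continuous with exponent $1/2$. Hardy [14] proved that $\sum_k a^k\cos(c^k\pi u)$ has no finite derivative at any point when $0<a<1$ and $ac\ge1$. Hence $x(1|\cdot)$ has no partial derivative anywhere.

### 4.2 Brownian initial functions

Randomness can restore differentiability beyond the threshold. Let $W$ be a standard Brownian motion in $\mathbb R^n$ started at time $-b$, and put
$$U=\{\alpha\in\mathcal D:\alpha_j\ne\alpha_l\text{ for all }1\le j<l\le m\}.$$

**Theorem 4** *Let $\phi=\phi^0+W$, where $\phi^0$ is absolutely continuous. With probability one, the state is $C^1$ on $U\times\mathcal Z$ for every system with $C^\infty$ functions $f^i$ satisfying Assumption 2.*

*Proof* Extend $W$ by $W(r)=W(0)$ for $r>0$. For $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^{nm}$, define
$$E_\xi(t,\beta)=\int_0^t\exp\Big(\mathrm i\sum_j\xi_j\cdot W(s-\beta_j)\Big)ds.$$
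Fix countably many compact boxes $Q\subset U$ whose relative interiors cover $U$. We first show that, almost surely, $\nabla_\beta E_\xi$ exists and is continuous on $[0,T]\times Q$, and that
$$\mathbb E\,\|E_\xi\|_Q\le C_Q(1+|\xi|)^3,\qquad\|E_\xi\|_Q:=\sup_{[0,T]\times Q}\big(|E_\xi|+|\nabla_\beta E_\xi|\big).\tag{16}$$

Since $Q\subset U$, the coordinate intervals of $Q$ are pairwise disjoint. We can therefore divide $[0,T]$ into finitely many intervals $[u,v]$ for each of which the sets
$$J_j=\{s-\beta_j:s\in[u,v],\ \beta\in Q\}$$
are pairwise disjoint. It suffices to treat one such interval.

The processes $W_j=W-W(\min J_j)$ on $J_j$ are independent Brownian motions, stopped at time $0$. Put $X_j=\exp(\mathrm i\xi_j\cdot W_j)$ and fix $p$. Up to a random factor of modulus one that is independent of $t$ and $\beta$, the difference $E_\xi(t,\beta)-E_\xi(u,\beta)$ equals
$$V(t,\beta)=\int_u^tg(s,\beta)X_p(s-\beta_p)\,ds,\qquad g(s,\beta)=\prod_{j\ne p}X_j(s-\beta_j).$$
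Use the filtration generated by $W_p$ and the entire paths of the other $W_j$. In this filtration,
$$dX_p=\mathrm iX_p\,\xi_p\cdot dW_p-\tfrac12|\xi_p|^2X_p1_{\{r<0\}}\,dr,$$
and we may define the Itô integral
$$Z(t,\beta)=-\int_{u-\beta_p}^{t-\beta_p}g(r+\beta_p,\beta)\,dX_p(r).$$

Let $\delta=|t-t'|+|\beta-\beta'|$, and compare the integrands of $Z(t,\beta)$ and $Z(t',\beta')$. On their common interval of integration, they differ by at most $C_q|\xi|\delta^{1/2}$ in $L^q(\mathbb P)$. The remaining intervals have total length $O(\delta)$, and $|g|=1$. The Burkholder–Davis–Gundy and Minkowski inequalities thus give
$$\|Z(t,\beta)-Z(t',\beta')\|_{L^q(\mathbb P)}\le C_q(1+|\xi|)^3\delta^{1/2},\qquad q\ge2.$$
Take $q>2(m+1)$. Since $Z(u,\cdot)=0$, Kolmogorov's continuity theorem [15, Ch. I] yields a continuous version of $Z$ with $\mathbb E\sup|Z|\le C(1+|\xi|)^3$.

We now identify $Z$ with $\partial V/\partial\beta_p$. Note that $g$ does not depend on $\beta_p$. If $g$ is replaced by a mollification in $s$, then the substitution $r=s-\beta_p$ and integration by parts give
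$$\frac{\partial V}{\partial\beta_p}=-\big[g(s,\beta)X_p(s-\beta_p)\big]_u^t+\int_u^t\partial_sg(s,\beta)X_p(s-\beta_p)\,ds=Z.$$
Integrate this identity over an interval of values of $\beta_p$, and remove the mollification. Both sides converge in $L^2(\mathbb P)$. By continuity, the integrated identity holds almost surely for all times and all end points simultaneously. This proves (16).

By (16) and Tonelli's theorem, almost surely
$$\sum_{\xi\in(\pi/R)\mathbb Z^{nm}}(1+|\xi|)^{-nm-4}\|E_\xi\|_Q<\infty\tag{17}$$
for every box $Q$ in our family and every positive integer $R$. Fix a path with this property, a smooth system, and an integer $R>L_2$.

Multiply $f^i$ by a smooth cutoff in $\tilde x$ that is supported in $(-R,R)^{nm}$ and equals $1$ on $[-L_2,L_2]^{nm}$. Its Fourier expansion is $\sum_\xi\hat f^i_\xi(s,x,\zeta)e^{\mathrm i\xi\cdot\tilde x}$. On compact sets, the $C^1$ norms of the coefficients decay faster than every power of $|\xi|$.

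Write $x=y+W$. By Lemma 3(a) and (1), the function $y\in W^{1,1}(-b,T)$ depends continuously on $(\alpha,\zeta)$. With $u=t\wedge t_{i-1}$ and $v=t\wedge t_i$, the contribution of stage $i$ to $G(t;x,\beta,\zeta)$ is
$$\sum_\xi\int_u^va_\xi\,\partial_sE_\xi\,ds,\qquad a_\xi(s,\beta)=\hat f^i_\xi(s,y(s)+W(0),\zeta)\exp\Big(\mathrm i\sum_j\xi_j\cdot y(s-\beta_j)\Big).$$
For smooth $y$, integrate by parts, differentiate in $\beta_p$, and integrate by parts again. The derivative of the term with index $\xi$ is
$$\big[a_\xi\,\partial_{\beta_p}E_\xi\big]_u^v+\int_u^v\big(\partial_{\beta_p}a_\xi\,\partial_sE_\xi-\partial_sa_\xi\,\partial_{\beta_p}E_\xi\big)ds.\tag{18}$$
Translation is continuous in $L^1$. Hence (18), as an element of $C[0,T]$, is continuous in $(y,\beta,\zeta)\in W^{1,1}\times Q\times\mathcal Z$. By approximation, it is the derivative for every $y\in W^{1,1}$.

For $y$ in a bounded subset of $W^{1,1}$, the expression (18) is bounded by $C\|\hat f^i_\xi\|_{C^1}(1+|\xi|)(1+\|E_\xi\|_Q)$. By (17), the differentiated series converges uniformly. The hypotheses of Lemma 3(b) therefore hold on $U$. $\square$

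The restriction to distinct delays cannot be removed. Take $n=1$, $T=1$, $\mathcal D=[1,2]^2$, $\phi=W$ and
$$\dot x(t)=(x(t-\alpha_1)-x(t-\alpha_2))^2,$$
cut off as in Section 4.1. For $a\in(1,2)$ and small $h$,
$$x(1|a+h,a)-x(1|a,a)=\int_0^1\big(W(s-a-h)-W(s-a)\big)^2ds.$$
This has mean $|h|$. Its variance is $O(|h|^3)$, since the integrands at times more than $|h|$ apart are independent. By the Borel–Cantelli lemma, the difference quotients along $h=\pm2^{-k}$ converge almost surely to $\pm1$. So the state is almost surely not differentiable at $(a,a)$.

## 5 Conclusions

We have extended the gradient formulae of [1] to initial functions that need not be differentiable. With two or more delays, the condition $\sum_kd_k\kappa(d_k)<\infty$ is necessary and sufficient for continuous differentiability throughout the class of systems with modulus $\kappa$ and initial functions with profile $d$. Under this condition, the gradients computed from piecewise linear interpolants converge to the true gradients. The necessity statement concerns classes of data, and particular data outside these classes may still give a differentiable state, as Theorems 2 and 4 show. State jumps and state-dependent delays are not covered here.
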